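# Lower Bounds on Redundant Constraints for Signomial Positivity via Monotone Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Jaini, Yu and Poupart proved that the conditional SAGE hierarchy is complete for rational exponents over compact convex sets. Their proof rewrites halfspaces as binomial inequalities and adds linearly many redundant bounds, which remove spurious solutions on the boundary of the orthant. We determine what this step costs without compactness.

For a polyhedron $P$, consider descriptions of the closure of $\exp(P)$ by geometric programming constraints with auxiliary variables. We prove that their least size equals the monotone circuit complexity of an operator on supports, up to a polynomial and the size of the description of $P$.

We then construct a cone with $O(n^2)$ inequalities and a signomial with $O(n^2)$ terms that is at least $1/2$ on the cone. The hierarchy certifies it at a polynomial level, but every certificate, at every level, uses $\Omega(4^n/n^{3/2})$ different halfspaces. Suppose we also allow nonpositive auxiliary variables and any posynomial multiplier with a positive constant term, keeping all exponents nonnegative. Then the halfspaces and auxiliary variables together still number at least $2^{n^{1/3-o(1)}}$. On a compact truncation of the cone, without auxiliary variables, either the number of halfspaces or the level is exponential in $n$.

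## 1 Introduction

A signomial is a finite sum $f(x)=\sum_{j=1}^{\ell}c_j\exp(a_j^\top x)$, and it is a posynomial if its coefficients are nonnegative. Geometric programming (GP) deals with constraints in which a posynomial is at most a single term. These are convex in $x$. The conditional Sums-of-AM/GM Exponential (SAGE) method uses a related convexity. It certifies $f\ge0$ on a convex set $C$ by splitting $f$ into summands that are nonnegative on $C$ and have at most one negative term.

Put $w(x)=\sum_j\exp(a_j^\top x)$. Wang et al. [16] showed that $w^rf$ has such a splitting for some $r$, provided that the exponents are rational, $C$ is a compact intersection of rational halfspaces, and $f>0$ on $C$.

Their proof gives more than this statement. If $C$ is a polytope with $m$ inequalities, each summand is nonnegative because of one of these $m$ inequalities or one of $2\ell$ redundant bounds. A short list of halfspaces, independent of the coefficients of $f$, therefore supports all the certificates.

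The redundant bounds are there because the substitution $y_j=\exp(a_j^\top x)$ produces binomial inequalities with extra solutions on the faces of the orthant [16, Proposition 1]. Compactness removes these solutions cheaply [16, Lemma 3]. We ask whether a better choice of redundant constraints, possibly in additional variables, can do the same for unbounded polyhedra.

## 2 Outline and Contribution

Sections 5 and 6 define the size of a description and the number of halfspaces in a certificate. Section 7 states three results, which are proved in Section 8.

The first is a characterization (Theorem 2). A polyhedron with few inequalities has a small GP description on the closed orthant exactly when a certain Boolean map has small monotone circuits. As an application, the closure of the no-three-factor interaction model for $k\times k\times k$ tables has no GP description of polynomial size, even with auxiliary variables (Corollary 1).

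The second shows that the obstruction already occurs for one explicit signomial with a constant positivity margin (Theorem 3). Thus the redundant constraints of [16] have no polynomial-size replacement of GP form over unbounded polyhedra.

The third stays within the compactness hypothesis of [16] and does not allow auxiliary variables (Theorem 4). Every short list of halfspaces forces an exponential level on an instance that the hierarchy solves at a polynomial level.

## 3 Background

Chandrasekaran and Shah [3] introduced SAGE. The conditional version is due to Murray, Chandrasekaran and Wierman [12] and, independently, to Wang et al. [16], whose completeness proof rests on the Positivstellensatz of Dickinson and Povh [5]. Dressler and Murray [7] removed the rationality assumption and allowed further nonconvex constraints, still over a compact set.

Spurious boundary solutions are also studied in algebraic statistics. Geiger, Meek and Sturmfels [9] and Rauh, Kahle and Ay [13] describe closures of exponential families by binomial equations and by monomial parametrizations. Engström, Hersh and Sturmfels [8] do the same for binomial inequalities in the unit cube, and show that finitely many added inequalities remove the spurious solutions. De Loera and Onn [4] show that Markov bases of three-way tables can be arbitrarily complicated.

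Our notion of description includes these implicit and parametric forms and every mixture of them. It is a multiplicative counterpart of the extended formulations of Yannakakis [17]. We know of no earlier lower bound at this generality.

Three ideas in the proofs are borrowed:

- Binomial constraints impose implications on supports [9, 13], as with siphons of reaction networks [15].
- Propagation of implications through auxiliary variables can be unrolled into a monotone circuit. Bessiere, Katsirelos, Narodytska and Walsh [1] used this to bound encodings of the all-different constraint.
- Extra variables can name a witness, as in monotone interpolation [11].

Let $\mu(n)$ be the least size of a monotone circuit deciding whether a subset of $[n]\times[n]$ contains a perfect matching. Razborov [14] proved that $\mu$ is superpolynomial. We use the following improvement.

**Theorem 1** ([2, Theorem 1]) $\mu(n)\ge 2^{n^{1/3-o(1)}}$.

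A stronger bound, $2^{\Omega(\sqrt n)}$, is quoted in [10]. Our results are stated in terms of $\mu$ and inherit any such improvement.

## 4 Notations

We write $\mathbf 1_S$ for the indicator vector of $S$, and $\circ$ for the entrywise product. The positive and negative parts of a vector $\nu$ are $\nu^+$ and $\nu^-$. For $\alpha\in\mathbb R_+^d$, the monomial $y^\alpha$ is continuous on $\mathbb R^d_+$ under the convention $0^0=1$.

The *binomial* of an inequality $\nu^\top u+\kappa\ge0$ is the inequality $y^{\nu^-}\le e^\kappa y^{\nu^+}$.

For $A=[a_1,\dots,a_\ell]$, let $E_r(A)$ be the set of sums of $r$ columns of $A$, with repetition allowed.

A monotone circuit has AND and OR gates with two inputs and may use the constants $0$ and $1$. Its size is the number of gates. If a circuit computes $\phi(S)$, then exchanging AND with OR and $0$ with $1$ gives the *dual* circuit, which computes $1-\phi(S^c)$.

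We use two classical facts. By the Frobenius–König theorem, no perfect matching avoids $S\subseteq[n]\times[n]$ if and only if $S$ contains some $I\times J$ with $|I|+|J|=n+1$. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices.

## 5 Closure on the Nonnegative Orthant

**Definition 1** For a nonempty polyhedron $P\subseteq\mathbb R^d$, let
$$K(P)=\operatorname{cl}\{\exp(u):u\in P\}\subseteq\mathbb R^d_+ .$$
A set $S\subseteq[d]$ is *facial* if $S=\{i:\delta_i=0\}$ for some recession direction $\delta\le0$ of $P$. Let $\Gamma_P(S)$ be the smallest facial set containing $S$. Let $\operatorname{mc}(P)$ be the least size of a monotone circuit, with $d$ inputs and $d$ outputs, that computes $\Gamma_P$.

The set $[d]$ is facial, and adding recession directions shows that facial sets are closed under intersection. So $\Gamma_P$ is well defined and monotone. In the setting of [16], the relevant polyhedron is $\{A^\top x:x\in C\}$.

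The next lemma is a routine extension of results in [8, 13]. Its proof is in the appendix.

**Lemma 1** *We have $K(P)=\{\exp(u)\circ\mathbf 1_S:u\in P,\ S\text{ facial}\}$. This set is cut out of $\mathbb R_+^d$ by the binomials of finitely many inequalities valid on $P$. If $P$ is a halfspace, its own binomial suffices.*

Suitable redundant constraints therefore always exist. We now measure how many are needed.

**Definition 2** A *GP system* in variables $v\in\mathbb R_+^D$ is a finite list of constraints
$$\sum_k c_kv^{\beta_k}\le v^\alpha,\qquad c_k>0,\quad \alpha,\beta_k\in\mathbb R_+^D. \tag{1}$$
Its *size* is $D$ plus the total number of terms on the left sides. A GP system in $v=(y,z)$ is a *lift* of $K(P)$ if the projection of its solution set to $y$ equals $K(P)$. Let $\operatorname{gp}(P)$ be the least size of a lift.

The exponents and coefficients may be arbitrarily large, and the auxiliary variables $z$ may be unbounded.

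## 6 Halfspaces of a SAGE Certificate

**Definition 3** Let $C$ be convex and let $g$ be a nonzero posynomial. A *certificate* for $f$ over $C$ with multiplier $g$ is an identity $gf=\sum_kh_k$ with finitely many signomials $h_k$, each nonnegative on $C$ and with at most one negative coefficient.

- It has *level* $r$ if $g=w^r$ and the exponents of all $h_k$ lie in $E_{r+1}(A)$.
- It *uses $N$ halfspaces* if there are $N$ closed halfspaces containing $C$ such that each $h_k$ is nonnegative on one of them or on the whole space.

A certificate of level $r$ exists exactly when $w^rf\in SAGE(E_{r+1}(A),C)$ in the notation of [16].

**Remark 1** One halfspace always suffices for one summand. Dividing $h_k$ by the exponential in its negative term gives a convex function. Hence $\{h_k<0\}$ is open and convex, and if nonempty it can be separated from $C$. Many summands may share a halfspace.

We now define the hard instance. Fix $n\ge2$ and $d=(n+1)^2$. Name the coordinates of $\exp(x)\in\mathbb R^d$ as
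$$t,\qquad y_{ij},\qquad p_i,\qquad q_j\qquad(i,j\in[n]).$$
We call the indices $(i,j)$ *cells* and the indices of $p_i,q_j$ *markers*. Let
$$C_n=\Big\{x\in\mathbb R^d:\ x\le0,\quad \sum_jx_{ij}=x_t\ \ \forall i,\quad\sum_ix_{ij}=x_t\ \ \forall j\Big\}.$$
Thus every row and every column of $(y_{ij})$ has product $t$. Let $f_n(x)=F_n(\exp x)$, where
$$F_n=\frac12+\sum_{i,j}p_iq_j(1-y_{ij})-(1-t)\Big(\sum_ip_i+\sum_jq_j-n\Big). \tag{2}$$
This signomial has $\ell=2(n+1)^2$ terms. Its exponents are $0/1$ vectors and include $0$. Its coefficients have absolute value at most $n+1$.

**Lemma 2** *We have $f_n\ge1/2$ on $C_n$, and $f_n$ has a certificate of level $\ell^6-1$ over $C_n$.*

**Proof:** For $x\in C_n$ we can write $y_{ij}=t^{\theta_{ij}}$ with $\theta$ doubly stochastic. (If $t=1$, any such $\theta$ works.) Convexity gives $1-y_{ij}\ge\theta_{ij}(1-t)$, and $p_iq_j\ge p_i+q_j-1$ on the unit square. Therefore
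$$\sum_{i,j}p_iq_j(1-y_{ij})\ge(1-t)\sum_{i,j}\theta_{ij}(p_i+q_j-1)=(1-t)\Big(\sum_ip_i+\sum_jq_j-n\Big),$$
which proves the first claim.

The second claim is a concentration argument of Bernstein's kind. Put $\rho=\ell^6$ and expand
$$w^{\rho-1}f_n=\sum_{j_1,\dots,j_\rho}\frac{c_{j_1}+\dots+c_{j_\rho}}{\rho}\exp\big((a_{j_1}+\dots+a_{j_\rho})^\top x\big)=U-V,$$
where $U$ collects the tuples with nonnegative coefficient and $-V$ collects the others.

Fix $x\in C_n$. Since $w(x)\le\ell$, we have $f_n/w\ge1/(2\ell)$, and so $U\ge w^\rho/(2\ell)$. Draw $\rho$ indices independently with probabilities $\exp(a_j^\top x)/w(x)$. The variable $c_j$ has mean at least $1/(2\ell)$ and satisfies $2c_j^2\le\ell$. By Hoeffding's inequality, the sample mean is negative with probability at most $e^{-\rho/(4\ell^3)}$. Hence $V\le\ell e^{-\ell^3/4}w^\rho$.

After equal exponents are collected, $V$ has terms $V_1,\dots,V_k$ with $k\le(\rho+1)^\ell$. Since $\ell\ge18$, we have $\ln(2\ell^2k)\le8\ell\ln\ell\le\ell^3/4$. So $U/k\ge V\ge V_i$ on $C_n$, and the summands $U/k-V_i$ form a certificate. ∎

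## 7 Lower Bound Theorems

**Theorem 2** *If a nonempty polyhedron $P\subseteq\mathbb R^d$ is given by $m$ inequalities, then*
$$\operatorname{mc}(P)^{1/3}\ \le\ \operatorname{gp}(P)\ \le\ 10d+m+3\operatorname{mc}(P).$$
*The upper bound is achieved with binomial constraints alone.*

The lower bound can be large even when $P$ is a linear space, which corresponds to an unconstrained signomial. Let $P_k$ consist of the arrays $u_{abc}=\alpha_{ab}+\beta_{bc}+\gamma_{ac}$ with $a,b,c\in[k]$. Then $K(P_k)$ is the cone over the closure of the no-three-factor interaction model.

**Corollary 1** *If $n\ge 2$ and $k\ge12n(n+1)$, then $\operatorname{gp}(P_k)\ge\mu(n)^{1/3}$. Hence $\operatorname{gp}(P_k)\ge2^{k^{1/6-o(1)}}$.*

Certifying one signomial does not require an exact description of $K(P)$. The next theorem shows that the lower bound persists.

**Theorem 3**

*(a) Let $W$ be the solution set of a GP system in $d+s$ variables. Suppose that its projection to the first $d$ variables contains $K(C_n)$, and that $F_n\ge0$ on this projection. Then the system has size at least $\mu(n)^{1/3}$.*

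*(b) Let $C'\subseteq\mathbb R^d\times(-\infty,0]^s$ be a convex set whose projection to $\mathbb R^d$ is $C_n$. Consider a certificate $gf_n=\sum_kh_k$ over $C'$ in which $g$ has a positive constant term and all exponent vectors of $g$ and the $h_k$ are nonnegative. If it uses $N$ halfspaces, then*
$$N+s\ \ge\ \mu(n)^{1/3}-(n+1)^2\ \ge\ 2^{n^{1/3-o(1)}}.$$

Part (a) does not depend on which Positivstellensatz is later applied to the system. Part (b) covers all levels of the hierarchy, and it allows the multiplier to involve the auxiliary variables.

Without auxiliary variables there is a stronger bound. It does not rely on Theorem 1, and it extends to the polytopes $C_{n,M}=C_n\cap[-M,0]^d$ for $M>0$.

**Theorem 4** *If a certificate of level $r$ for $f_n$ over $C_{n,M}$ uses $N$ halfspaces, then*
$$N\ge\frac1{n+1}\binom{2n}{n}\qquad\text{or}\qquad r+1\ge\frac{M}{n^2\ln\ell}.$$
*Over $C_n$, the first inequality holds at every level.*

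Take $M=2^n$. By Lemma 2, the hierarchy certifies $f_n$ over this polytope at level $O(n^{12})$. The certificate constructed in [16] uses $O(n^2)$ halfspaces, so its level is at least $2^{n-O(\log n)}$. The same holds for every other choice of $2^{o(n)}$ redundant halfspaces.

## 8 Proof of Lower Bound Theorems

We first show that a GP system controls zero patterns only through implications, and that a monotone circuit can follow these implications. We then reverse the construction. Next we show that a system which forces $F_n\ge0$ must detect perfect matchings. For the compact case, we replace a spurious point by a linear functional close to evaluation at that point.

### 8.1 Constraints to Monotone Circuits

Attach to each left term of (1) the *rule* $\operatorname{supp}\beta_k\to\operatorname{supp}\alpha$. Call $T\subseteq[D]$ *closed* if, for every rule, $\operatorname{supp}\beta_k\subseteq T$ implies $\operatorname{supp}\alpha\subseteq T$. Let $\overline S$ be the smallest closed set containing $S$.

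**Lemma 3** *Let $W$ be the solution set of a GP system of size $\sigma$.*

1. *The support of every $v\in W$ is closed.*
2. *If $v\in W$ and $T$ is closed, then $v\circ\mathbf 1_T\in W$.*
3. *The map $S\mapsto\overline S$ has a monotone circuit of size at most $\sigma^3$.*

**Proof:** A positive term on the left of (1) forces the right side to be positive. This proves part 1.

For part 2, fix a constraint. If no left term is supported in $T$, the left side vanishes at $v\circ\mathbf 1_T$. Otherwise $\operatorname{supp}\alpha\subseteq T$, so the right side is unchanged and the left side does not increase.

For part 3, let there be $R$ rules, so that $\sigma=D+R$. Applying all rules once in parallel takes at most $DR$ AND gates and $DR$ OR gates. The set stops growing after at most $D$ rounds. The total is at most $2D^2R\le\sigma^3$. ∎

**Proof of Theorem 2, lower bound.** Let $W$ be the solution set of a lift and let $S\subseteq[d]$. By Lemma 3(3), it suffices to show that $\overline S\cap[d]=\Gamma_P(S)$.

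By Lemma 1, some point of $K(P)$ has support $\Gamma_P(S)$. A point of $W$ above it has a closed support containing $S$. Hence $\overline S\cap[d]\subseteq\Gamma_P(S)$.

Conversely, take $v\in W$ above a strictly positive point of $K(P)$. Then $v\circ\mathbf 1_{\overline S}$ lies in $W$ and projects to a point of $K(P)$ with support $\overline S\cap[d]$. This set is facial by Lemma 1, so it contains $\Gamma_P(S)$. ∎

### 8.2 Monotone Circuits to Constraints

**Proof of Theorem 2, upper bound.** Take a smallest circuit for $\Gamma_P$. Use variables $y,v,v',b\in\mathbb R^d_+$, where $b_i$ represents the $i$th input, and one further variable $b_\gamma$ for each gate $\gamma$. Impose the following:

1. $1\le v_iv_i'$ for all $i$, and the $m$ binomials of $P$ in the variables $v$.
2. $b_i^2=b_i$ and $y_i=v_ib_i$ for all $i$, each written as two inequalities.
3. For a gate $\gamma$ with inputs $\gamma',\gamma''$: the inequality $b_{\gamma'}b_{\gamma''}\le b_\gamma$ if it is an AND gate, and the inequalities $b_{\gamma'}\le b_\gamma$, $b_{\gamma''}\le b_\gamma$ if it is an OR gate.
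4. $b_{o(i)}\le b_i$ for all $i$, where $o(i)$ is the $i$th output node.

Constants of the circuit are substituted, and constraints with left side $0$ are dropped. There are $4d+\operatorname{mc}(P)$ variables and at most $6d+m+2\operatorname{mc}(P)$ binomial constraints.

In any solution, item 1 gives $v=\exp(u)$ with $u\in P$. Item 2 gives $b=\mathbf 1_S$ for some $S$, and $y=v\circ\mathbf 1_S$. By item 3 and induction, $b_\gamma\ge1$ at every gate that is true on input $S$. Item 4 then gives $\Gamma_P(S)\subseteq S$. So $S$ is facial and $y\in K(P)$.

Conversely, by Lemma 1, every point of $K(P)$ is $\exp(u)\circ\mathbf 1_S$ with $u\in P$ and $S$ facial. It extends to a solution by taking $v=\exp(u)$, $v'=\exp(-u)$, $b=\mathbf 1_S$, and the true values at all gates. ∎

Corollary 1 is proved in the appendix.

### 8.3 Positivity to Perfect Matching

Call $(I,J)$ a *Hall pair* if $I,J\subseteq[n]$ and $|I|+|J|=n+1$. Let $S_{IJ}$ consist of the cells of $I\times J$, the markers $p_i$ with $i\in I$, and the markers $q_j$ with $j\in J$. By (2),
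$$F_n(\mathbf 1_T)=-\tfrac12\quad\text{if } S_{IJ}\subseteq T\subseteq[d],\ t\notin T,\text{ and $T$ contains no other marker.} \tag{3}$$

**Proof of Theorem 3(a).** For a set $S$ of cells, let $S^*$ be $S$ together with all markers. We claim that
$$t\in\overline{S^*}\iff\text{no perfect matching avoids }S. \tag{4}$$

Suppose a perfect matching avoids $S$. The vector that equals $-1$ on the matching and on $t$, and $0$ elsewhere, lies in the cone $C_n$. So $K(C_n)$ has a point that vanishes exactly on the matching and on $t$. A point of $W$ above it has a closed support that contains $S^*$ and omits $t$. Hence $t\notin\overline{S^*}$.

Now suppose no perfect matching avoids $S$. Then $S\supseteq I\times J$ for some Hall pair. Put $T=\overline{S_{IJ}}$.

The point with $t=1$, all $y_{ij}=1$, $p=\mathbf 1_I$ and $q=\mathbf 1_J$ lies in $K(C_n)$. By Lemma 3(1), $T$ contains no marker outside $S_{IJ}$.

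Take $v\in W$ above the all-ones point. By Lemma 3(2), $v\circ\mathbf 1_T\in W$, so $F_n(\mathbf 1_{T\cap[d]})\ge0$. Now (3) forces $t\in T$, and $T\subseteq\overline{S^*}$. This proves (4).

If the system has size $\sigma$, the left side of (4) has a monotone circuit of size at most $\sigma^3$. Its dual decides perfect matching, so $\sigma^3\ge\mu(n)$. ∎

### 8.4 SAGE Decomposition to Constraints

**Proof of Theorem 3(b).** The binomials of the $N$ halfspaces form a GP system of size $d+s+N$. Let $W$ be its solution set. We check the two hypotheses of part (a).

The set $W$ contains $\operatorname{cl}\exp(C')$, which is a compact subset of $[0,1]^{d+s}$. The projection of this compact set is closed and contains $\exp(C_n)$. It therefore contains $K(C_n)$.

Since all exponents are nonnegative, $g$ and the $h_k$ extend continuously to the closed orthant in the exponentiated variables. The identity $gF_n=\sum_kh_k$ holds there. If $h_k$ is nonnegative on a halfspace $H$, its extension is nonnegative on $K(H)$. By Lemma 1, $K(H)$ is the whole solution set of the binomial of $H$, so it contains $W$. Globally nonnegative summands are also nonnegative on $W$.

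Hence $gF_n\ge0$ on $W$. The constant term makes $g$ positive on the orthant, so $F_n\ge0$ on $W$. Part (a) gives $d+s+N\ge\mu(n)^{1/3}$. ∎

### 8.5 The Compact Case

Put $\tau=M/n^2$. For a Hall pair, let
$$Q_{IJ}=\{x\in\mathbb R^d:\ x_i=0\ \ \forall i\in S_{IJ},\quad x_i\le-\tau\ \ \forall i\notin S_{IJ}\}.$$
Say that a halfspace *blocks* $(I,J)$ if it is disjoint from $Q_{IJ}$.

**Lemma 4** *A closed halfspace containing $C_{n,M}$ blocks at most $n$ Hall pairs.*

**Proof:** Let $H=\{x:\nu^\top x+\kappa\ge0\}$ and $B=\operatorname{supp}\nu^-$. If $H$ blocks $(I,J)$, then
$$B\subseteq S_{IJ}\qquad\text{and}\qquad\kappa<\tau\sum_{i\notin S_{IJ}}\nu_i. \tag{5}$$
We claim that $B$ contains a rectangle $I_0\times J_0$ with nonempty sides and $|I_0|+|J_0|=n$.

Suppose not. For a cell outside $B$, delete its row and column and apply the Frobenius–König theorem to the remaining array. This shows that the cell lies in a perfect matching avoiding $B$. Choose one such matching for each cell outside $B$, and let $\Delta$ be the sum of their permutation matrices. The number $k$ of summands satisfies $1\le k\le n^2$, because $I\times J$ is not the whole array.

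Define $x_{ij}=-\tau\Delta_{ij}$ and $x_t=-\tau k$. Set a marker coordinate to $0$ if it is in $B$, and to $-\tau$ otherwise. Then $x\in C_{n,M}$, with $x=0$ on $B$ and $x\le-\tau$ off $B$. Since $\nu\ge0$ off $B$, (5) gives $\nu^\top x+\kappa<0$. This contradicts $C_{n,M}\subseteq H$ and proves the claim.

Fix such a rectangle in $B$. By (5), every pair blocked by $H$ arises from $(I_0,J_0)$ by adding one row or one column. There are $n$ ways to do this. ∎

**Proof of Theorem 4.** There are $\binom{2n}{n+1}=\frac n{n+1}\binom{2n}n$ Hall pairs. If the first inequality of the theorem fails, Lemma 4 gives a pair $(I,J)$ that none of the $N$ halfspaces blocks.

Put $S=S_{IJ}$ and $\varepsilon=e^{-\tau}$. On signomials with exponents in $\mathbb Z_+^d$, define a linear functional by
$$L\big(\exp(\alpha^\top x)\big)=\begin{cases}1,&\operatorname{supp}\alpha\subseteq S,\\ \varepsilon,&\text{otherwise.}\end{cases}$$

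We show that $L(h)\ge0$ for every summand $h$ of the certificate. This is clear if $h$ has no negative term. Otherwise let $\beta$ be the exponent of its negative term.

- If $\operatorname{supp}\beta\not\subseteq S$, then $L(h)\ge\varepsilon h(0)\ge0$, since $0\in C_{n,M}$.
- If $\operatorname{supp}\beta\subseteq S$, choose $x\in Q_{IJ}$ with $h(x)\ge0$. Such a point exists because the pair is not blocked. At this point $\exp(\alpha^\top x)$ equals $1$ when $\operatorname{supp}\alpha\subseteq S$, and is at most $\varepsilon$ for every other $\alpha\in\mathbb Z^d_+$. Hence $L(h)\ge h(x)\ge0$.

In the exponentiated variables, $L$ is $1-\varepsilon$ times evaluation at $\mathbf 1_S$ plus $\varepsilon$ times evaluation at the all-ones point. At the first point, $w\ge1$ and $F_n=-1/2$. At the second, $w=\ell$ and $F_n=1/2$. Therefore
$$0\le2L(w^rf_n)\le-(1-\varepsilon)+\varepsilon\ell^r .$$
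This gives $e^\tau\le1+\ell^r\le\ell^{r+1}$, which is the second inequality.

Finally, a certificate over $C_n$ is a certificate over every $C_{n,M}$ with the same halfspaces. Letting $M\to\infty$ proves the last assertion. ∎

### 8.6 Discussion

Compactness enters [16] through the facial sets. If $P$ is bounded, the only facial set is $[d]$, so $\Gamma_P$ is constant and $\operatorname{mc}(P)=0$. For unbounded $P$, the constraints must compute $\Gamma_P$, and they can only do so monotonically.

Theorem 3(a) is optimal up to a polynomial. If $t\in S$, then $\Gamma_{C_n}(S)$ contains every cell. Otherwise, by Birkhoff's theorem, it omits exactly the cells that lie in a perfect matching avoiding $S$, and it omits $t$ exactly when such a matching exists. Markers are unchanged. Each of these tests is a copy of the dual matching circuit with some inputs fixed. Theorem 2 thus gives $\operatorname{gp}(C_n)=O(n^2\mu(n))$.

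The GP form of the constraints is essential. In Section 8.2, replace the circuit by strictly positive variables $z$ whose logarithm lies in the recession cone of $P$, and impose $b_i\le z_i$ and $2z_i\le1+b_i$. This describes $K(P)$ in size $O(d+m)$. Only the $d$ trinomials $2z_i\le1+b_i$ fail to have the form (1).

Two cases lie outside our results. Theorem 3(b) does not cover negative exponents or auxiliary variables unbounded above, since the summands then need not extend to the boundary points used in the proof. Theorem 4 does not cover auxiliary variables.

## Appendix

**Proof of Lemma 1.** Write $P=\{u:Bu+b\ge0\}$. Each $\lambda\ge0$ gives a valid inequality with $\nu=B^\top\lambda$ and $\kappa=b^\top\lambda$. For each closed orthant, the vectors $\lambda\ge0$ with $\nu$ in that orthant form a finitely generated cone. Let $W\subseteq\mathbb R_+^d$ be defined by the binomials of all these generators. For a single halfspace, $\lambda=1$ is the only generator needed.

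Moving to infinity along a recession direction shows that $\exp(u)\circ\mathbf 1_S\in K(P)$ for $u\in P$ and facial $S$. By continuity, $K(P)\subseteq W$. It remains to show that every $y\in W$ has the stated form.

Within one orthant, $\nu^+$ and $\nu^-$ are linear in $\lambda$. Multiplying powers of the defining binomials therefore shows that $y$ satisfies the binomial of every $\lambda\ge0$.

Put $S=\operatorname{supp}y$, and consider the system
$$u\in P,\qquad u_i=\log y_i\ \ (i\in S),\qquad u_i\le-\tau\ \ (i\notin S).$$
If it is infeasible for some $\tau$, Farkas' lemma gives $\lambda\ge0$ with $\nu\ge0$ off $S$ and
$$\kappa+\sum_{i\in S}\nu_i\log y_i-\tau\sum_{i\notin S}\nu_i<0 .$$
But $e^\kappa y^{\nu^+}\ge y^{\nu^-}>0$ forces $\nu=0$ off $S$ and $\kappa+\sum_{i\in S}\nu_i\log y_i\ge0$. This is a contradiction.

So the linear program that maximizes $\tau$ is feasible and unbounded. A feasible point gives $y=\exp(u)\circ\mathbf 1_S$, and an improving ray shows that $S$ is facial. ∎

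**Proof of Corollary 1.** By Theorem 2, it suffices to show that $\operatorname{mc}(P_k)\ge\mu(n)$. We encode each row and column equation by a triangulated surface. Related encodings of linear systems appear in [4, 6].

*Construction.* Triangulate the torus $\mathbb Z_6\times\mathbb Z_{3(n+1)}$ by the up and down triangles
$$\Delta(a,b)=\{(a,b),(a+1,b),(a,b+1)\},\qquad\nabla(a,b)=\{(a+1,b),(a,b+1),(a+1,b+1)\}.$$
Color the vertex $(a,b)$ by $a-b\bmod3$. Every triangle has all three colors, and every edge lies in one up and one down triangle. Both periods exceed $3$, so every 3-clique is one of these triangles. Mark $\nabla(0,0)$ and $\Delta(0,3j)$ for $j\in[n]$. Distinct marked triangles are disjoint, and no edge joins them.

Take one copy of the torus for each row and each column of $[n]\times[n]$. Label its marked down triangle by $t$, and its marked up triangles by the cells of that row or column. Identify triangles with equal labels, respecting colors. This gives a tripartite graph $G$ with at most $12n(n+1)$ vertices of each color. Pad each color class to size $k$ with isolated vertices.

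An edge between two marked vertices lies in a marked triangle, and an edge at an unmarked vertex lies in that vertex's torus. A torus containing a marked vertex contains its whole marked triangle. It follows that every triangle of $G$ belongs to one of the tori.

An element $u\in P_k$ is obtained by weighting all pairs of differently colored vertices and giving each three-colored triple the sum of its three weights. For a set $S$ of cells, let $S'$ consist of all unmarked triangles and the triangles labeled by $S$. We claim that
$$t\notin\Gamma_{P_k}(S')\iff\text{some perfect matching avoids }S. \tag{6}$$
Since $P_k$ is a linear space, the left side says that some $u\in P_k$ with $u\ge0$ vanishes on $S'$ and has $u_t>0$.

*From $u$ to a matching.* On each torus, the sums of $u$ over the up triangles and over the down triangles agree, since both equal the total edge weight. So the values of $u$ on the cell triangles form a nonnegative matrix that vanishes on $S$ and has all row and column sums equal to $u_t>0$. Birkhoff's theorem gives the matching.

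*From a matching to $u$.* We prescribe the value $1$ on $t$ and on the matched cells, and $0$ on every other triangle of $G$. Give each edge of a marked triangle one third of that triangle's value.

Every other edge of $G$ belongs to a single torus and separates two unmarked triangles. The adjacency graph of the unmarked triangles of a torus is bipartite. It is also connected, because a path through a marked triangle can be rerouted around one of that triangle's vertices.

On a connected bipartite graph, real edge weights can realize any vertex sums whose totals on the two sides agree, as one sees by solving along a spanning tree. Here both required totals are $-1$. Indeed, exactly one marked up triangle and one marked down triangle of the torus have value $1$. So the prescribed values can be realized on every torus.

Finally, give a sufficiently large weight to every pair that is not an edge of $G$. Then $u>0$ on all triples that are not triangles of $G$, and (6) follows.

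Fix the inputs of a circuit for $\Gamma_{P_k}$ other than the cell triangles as in the definition of $S'$, and keep only the output $t$. By (6), the dual of this circuit decides perfect matching. Thus $\operatorname{mc}(P_k)\ge\mu(n)$. Taking $n$ of order $\sqrt k$ in Theorem 1 completes the proof. ∎
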